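# Learning Markovian Jump Linear Quadratic Control: Certainty Equivalence and Near-Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many one-step experiments are needed to learn a near-optimal state feedback for a discrete-time Markovian jump linear system (MJLS). The state and the mode are observed, any of the $N$ modes can be sampled, the cost weights are known and bounded below by the identity, and the Riccati solution has norm at most $H$. When only the transition probabilities are unknown, $\tilde\Theta(NH^2/\varepsilon)$ samples are necessary and sufficient for relative suboptimality $\varepsilon\le1$, and $\tilde\Theta(NH^2)$ for mean-square stabilization. The state dimension enters only through logarithms, and the chain itself need not be estimated accurately. When the system matrices are also unknown, and are probed by standard Gaussian regressors under Gaussian noise of level $\sigma\ge1/H$, the answer for small $\varepsilon$ is $\tilde\Theta(NH^2(1+\sigma^2(d+k))/\varepsilon)$, where $d$ and $k$ count states and inputs. Policy optimization on the empirical model attains these rates. The lower bounds allow adaptive learners and require $N\ge4$, $d\ge2$ and $H\ge800$.

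## I. Introduction

Linear quadratic control is a standard benchmark for the theory of reinforcement learning. For linear time-invariant (LTI) systems, policy gradient methods converge globally [3], and a controller designed for an estimated model has excess cost quadratic in the model error [4], [5].

Jansch-Porto, Hu and Dullerud [1] established the optimization theory for MJLS [2]. Given exact gradients and a stabilizing initial gain, gradient descent, Gauss-Newton and natural policy gradient all converge linearly. They identify the coupling between the system matrices and the law of the jumps as the main difficulty of unknown MJLS, and they leave sample complexity to future work.

The closest statistical results are those of Du et al. [6] and Sattar et al. [7]. They bound the excess cost of certainty equivalence by the squared model error, with constants polynomial in several system parameters. Their model error includes the $\ell_1$ error of every row of the transition matrix. Making that error small takes order $N^2$ samples in general. Distributionally robust designs [8] likewise start from a confidence set for the probabilities. Gatsis and Pappas [9] treat stability verification over an unknown Bernoulli channel, and [10] gives lower bounds for stabilizing LTI systems. These works leave open whether one must learn the chain in order to control the system, and how the sample size must grow as the plant becomes harder to stabilize.

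This paper answers both questions. Normalize the cost weights to be at least the identity, and suppose that the Riccati solution has norm at most $H$. For a learner that runs one-step experiments at modes of its choice, the minimax numbers of experiments are as follows, up to logarithmic factors.

| Unknown | Goal | Experiments |
|---|---|---|
| chain | mean-square stability | $NH^2$ |
| chain | cost within a factor $1+\varepsilon$, for $\varepsilon\le1$ | $NH^2/\varepsilon$ |
| chain and matrices, Gaussian probing, $\sigma\ge1/H$ | the same, for $\varepsilon\le1/900$ | $NH^2(1+\sigma^2(d+k))/\varepsilon$ |

The upper bounds need no bound on the system matrices, no mixing assumption and no initial stabilizing controller. The lower bounds hold for $N\ge4$, $d\ge2$, $H\ge800$, with matrices of norm at most $2$. When $N$ is large compared with $H^2/\varepsilon$, the controller can be near-optimal although most possible transitions have never been observed.

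The upper bound has two steps. First, a model error acts as a small relative perturbation of the cost on the space of trajectories, and orthogonality in that space squares its effect. Only the error of the empirical chain tested against the empirical Riccati solution matters. Second, we control the dependence between these two random objects.

For finite Markov decision processes, the corresponding theory is due to Azar et al. [11] and Agarwal et al. [12]. The latter remove the dependence by covering the possible values of one state. Here that value is a $d\times d$ matrix, and covering it would introduce a factor $d^2$. We instead show that a truncated Riccati solution is uniformly stable under replacement of one sample. We then use a matrix version of the generalization bounds of Feldman and Vondrák [13] and Bousquet, Klochkov and Zhivotovskiy [14].

## II. Background and Problem Formulation

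### A. Notation

We write $|x|$ for the Euclidean norm, $|x|_M^2=x^TMx$, and $\|M\|$ for the spectral norm. For a tuple $V=(V_1,\dots,V_N)$, set $\|V\|=\max_i\|V_i\|$. Matrix inequalities between tuples hold componentwise. The letters $c,C$ denote positive absolute constants.

### B. Markovian Jump Linear Quadratic Control

Consider
$$x_{t+1}=A_{\omega_t}x_t+B_{\omega_t}u_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^k,$$
where $\omega_t$ is a Markov chain on $\{1,\dots,N\}$ with transition probabilities $p_{ij}$. Write
$$\xi=(x,u),\qquad G_i=[A_i\ \ B_i],\qquad \mathcal E_i(V)=\sum_jp_{ij}V_j .$$
The stage cost is $\ell_i(\xi)=|x|^2_{Q_i}+|u|^2_{R_i}$. **Throughout, $Q_i\succeq I$ and $R_i\succeq I$.** Any positive definite weights can be scaled to satisfy this.

A gain $K=(K_1,\dots,K_N)$ acts by $u_t=-K_{\omega_t}x_t$. It is mean-square stabilizing if and only if its expected total cost is finite from every initial pair $(x,i)$. That cost is then $|x|^2_{P_i^K}$.

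We use the following standard facts [2]. If the plant is stabilizable, the optimal cost over all causal controls is $|x|^2_{P_i^*}$, where $P^*\succeq I$ solves the coupled Riccati equations. It is attained by
$$K_i^*=\Psi_i^{-1}B_i^T\mathcal E_i(P^*)A_i,\qquad \Psi_i=R_i+B_i^T\mathcal E_i(P^*)B_i .$$
The Riccati equations can be written as
$$\ell_i(\xi)+|G_i\xi|^2_{\mathcal E_i(P^*)}-|x|^2_{P_i^*}=|u+K_i^*x|^2_{\Psi_i}.\tag{1}$$
Summing (1) along the trajectory of a stabilizing gain $K$ gives
$$|x|^2_{P_i^K}-|x|^2_{P_i^*}=\mathbb E\sum_{t\ge0}|(K_{\omega_t}-K^*_{\omega_t})x_t|^2_{\Psi_{\omega_t}}\ \ge\ |(K_i-K_i^*)x|^2_{\Psi_i}.\tag{2}$$
For an unstabilizable plant we set $\|P^*\|=\infty$.

### C. Problem Setup: Learning to Control an MJLS

A gain is **$\varepsilon$-optimal** if it is stabilizing and $P^K\preceq(1+\varepsilon)P^*$. This bounds the relative error of the objective in [1] for every initial distribution. For $\varepsilon=\infty$ we require only stability.

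In one experiment the learner names a mode $i$. We consider two observation models.

- **(E1)** The matrices are known. The learner receives a successor $j$ drawn from row $i$ of $p$.
- **(E2)** The matrices are unknown. The learner receives $j$ and a pair $(\xi,\,G_i\xi+\sigma w)$, where $\xi\sim\mathcal N(0,I_{d+k})$ and $w\sim\mathcal N(0,I_d)$.

All draws are independent, and the cost weights are known. The learner may randomize and may choose modes adaptively.

**Problem: Sample Complexity for MJLS.** Find the least budget $T_1(\varepsilon,\delta)$ in (E1), and $T_2(\varepsilon,\delta)$ in (E2), with which some learner returns an $\varepsilon$-optimal gain with probability at least $1-\delta$ on every plant with $\|P^*\|\le H$.

We always take $H\ge1$ and $0<\delta\le1/4$, and put
$$L=\log(2Nd/\delta)>2 .$$

## III. Model Mismatch and Cost Properties

Let $(G,p)$ and $(\hat G,\hat p)$ be two plants with the same stage cost. Assume that the second is stabilizable, and mark its quantities with hats. Nothing is assumed about the first. Define the mismatch
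$$\eta=\|\hat{\mathcal E}(\hat P)-\mathcal E(\hat P)\|+2\|\hat G-G\|\,\|\hat P\|\tag{3}$$
and the quadratic forms
$$a_i(\xi)=|u+\hat K_ix|^2_{\hat\Psi_i},\qquad b_i(\xi)=\ell_i(\xi)+|G_i\xi|^2_{\mathcal E_i(\hat P)}-|x|^2_{\hat P_i}.$$
To allow for optimization error, call $K$ **$\tau$-accurate** if $a_i(x,-K_ix)\le\tau|x|^2$ for all $i$ and $x$. The certainty equivalent gain $\hat K$ is $0$-accurate.

The first lemma charges the model error to the current state, the input and the *next* state. This is why the norms of $A$, $B$ and $K$ never appear.

**Lemma 1.** *If $\eta\le1/8$, then $|a_i(\xi)-b_i(\xi)|\le\eta\,(|\xi|^2+|G_i\xi|^2)$ for all $i,\xi$.*

*Proof.* Put $v=\|\hat P\|\ge1$, $\rho=\|\hat G-G\|\le1$, $\zeta=\|\hat{\mathcal E}(\hat P)-\mathcal E(\hat P)\|$ and $y=G_i\xi$. By (1) for the second plant,
$$a_i(\xi)-b_i(\xi)=|y+(\hat G_i-G_i)\xi|^2_{\hat{\mathcal E}_i(\hat P)}-|y|^2_{\mathcal E_i(\hat P)}.$$
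Its absolute value is at most
$$\zeta|y|^2+2v\rho|y||\xi|+v\rho^2|\xi|^2\le(\zeta+2v\rho)(|\xi|^2+|y|^2).\qquad\blacksquare$$

**Lemma 2.** *Suppose $\eta\le1/8$, and let $K$ be $\tau$-accurate with $\tau\le1/8$. Then the following hold for the plant $(G,p)$.*

1. *Stability: $K$ is mean-square stabilizing.*
2. *Value comparison: $\hat P/(1+2\eta)\preceq P^*\preceq\hat P/(1-2\eta)$.*
3. *Quadratic loss: $P^K\preceq(1+16\eta^2+5\tau)P^*$.*

*Proof.* All trajectories below belong to the plant $(G,p)$. Fix the initial mode $i$.

For Statement 1, run $K$ and let $S_T=\mathbb E\sum_{t<T}\ell_{\omega_t}(\xi_t)$. Telescoping, Lemma 1 and $\ell_j(\xi)\ge|\xi|^2$ give
$$S_T+\mathbb E|x_T|^2_{\hat P_{\omega_T}}-|x_0|^2_{\hat P_i}=\mathbb E\sum_{t<T}b_{\omega_t}(\xi_t)\le(\tau+2\eta)S_T+\eta\,\mathbb E|x_T|^2 .$$
Since $\hat P\succeq I$, we get $(1-\tau-2\eta)S_T\le|x_0|^2_{\hat P_i}$ for every $T$. Hence $K$ is stabilizing.

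Now let $\mathcal Z$ be the linear space of trajectories $z=(\xi_t)_{t\ge0}$ that have a deterministic initial state, are adapted to the modes, and have finite cost. On $\mathcal Z$ define the quadratic forms
$$J(z)=\mathbb E\sum_t\ell_{\omega_t}(\xi_t),\qquad F(z)=\mathbb E\sum_ta_{\omega_t}(\xi_t),\qquad D(z)=\mathbb E\sum_t(a_{\omega_t}-b_{\omega_t})(\xi_t).$$
We use the same letters for their symmetric bilinear forms. The form $J$ is positive definite and $F$ is positive semidefinite. On $\mathcal Z$ we have $\mathbb E|x_t|^2\to0$, so telescoping and Lemma 1 yield
$$F(z)=J(z)+D(z)-|x_0|^2_{\hat P_i},\qquad |D(z)|\le2\eta J(z).\tag{4}$$
By polarization, $|D(z,g)|\le2\eta\sqrt{J(z)J(g)}$.

On the trajectory of $\hat K$ we have $F=0$, and (4) gives $(1-2\eta)P^*\preceq\hat P$. On the optimal trajectory we have $F\ge0$, and (4) gives $\hat P\preceq(1+2\eta)P^*$. This proves Statement 2.

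For Statement 3, let $z$ and $z^*$ be the trajectories of $K$ and $K^*$, with the same initial state and mode sequence. Their difference $g=z-z^*$ starts from zero. Optimality of $z^*$ implies $J(z^*,g)=0$, so
$$J(z)-J(z^*)=J(g)=J(z,g)=F(z,g)-D(z,g).$$
The last equality is the polarized form of (4). We have $F(z)\le\tau J(z)$, and (4) gives $F(g)\le(1+2\eta)J(g)$. Cauchy-Schwarz therefore yields
$$J(g)\le\big(\sqrt{\tau(1+2\eta)}+2\eta\big)^2J(z)\le\big(8\eta^2+\tfrac52\tau\big)J(z).$$
The last coefficient is less than $1/2$. Since $(1-t)^{-1}\le1+2t$ on $[0,1/2]$, Statement 3 follows. $\blacksquare$

A first consequence is a perturbation bound that depends on the plant only through $H$.

**Theorem 1.** *Suppose $\|P^*\|\le H$. Let $(\hat G,\hat p)$ be any plant, and put $\nu=\max_i\sum_j|\hat p_{ij}-p_{ij}|$ and $\rho=\|\hat G-G\|$. If $H(\nu+4\rho)\le1/6$, then $(\hat G,\hat p)$ is stabilizable, and $\hat K$ is $6H^2(\nu+4\rho)^2$-optimal for $(G,p)$.*

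*Proof.* If $0\preceq V\preceq vI$, subtracting $vI/2$ shows that $\|\hat{\mathcal E}(V)-\mathcal E(V)\|\le\nu v/2$. With the roles of the plants exchanged, the mismatch is thus at most $1/12$. Lemma 2 gives stabilizability and $\|\hat P\|\le6H/5$. In the original order we then have $\eta\le\frac35H(\nu+4\rho)\le1/10$, and Statement 3 applies. $\blacksquare$

Section V shows that the radius $1/H$ and the factor $H^2$ have the optimal order. For comparison, the LTI bound in [5] requires a matrix error of order $H^{-5}$. Even so, Theorem 1 alone would require order $NH^2/\varepsilon$ samples *per mode*, because $\nu$ can be of order $\sqrt{N/n}$ with $n$ samples per row. The next section removes this factor $N$.

## IV. Algorithms and Sample Complexity

### A. The Empirical Model

Draw $n$ successors of every mode, and let $\hat p$ be the matrix of empirical frequencies. Let $\hat G$ be an estimate of $G$. We must bound (3), in which $\hat P$ depends on the same samples as $\hat{\mathcal E}$.

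The following matrix version of the bound in [14] handles this dependence. Its proof is in Appendix A.

**Lemma 3.** *Let $S=(j_1,\dots,j_n)$, $n\ge2$, be independent samples from a distribution $\mu$ on the modes. Let $V(S)$ be a tuple of symmetric $d\times d$ matrices with $0\preceq V(S)\preceq vI$. Suppose $\|V(S)-V(S')\|\le\gamma$ whenever $S$ and $S'$ differ in one entry. For every $q\ge2$, with probability at least $1-de^{-q}$,*
$$\Big\|\frac1n\sum_{s=1}^nV_{j_s}(S)-\sum_j\mu_jV_j(S)\Big\|\le e\Big(v\sqrt{q/n}+3\gamma q\lceil\log_2n\rceil\Big).$$

We cannot take $V=\hat P$, since some data sets give an unstabilizable model. Define instead
$$V=\chi(\|\hat P\|)\,\hat P,\qquad \chi(t)=\min\{1,\max\{0,\,3-t/H\}\},\tag{5}$$
with $V=0$ for an unstabilizable model. This truncation is used only in the analysis.

**Lemma 4.** *Fix $\hat G$ and let $n\ge24H$. Then $0\preceq V\preceq2HI$, and $V=\hat P$ whenever $\|\hat P\|\le2H$. Replacing one sample changes $V$ by at most $96H^2/n$ in norm.*

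*Proof.* The first two claims follow from (5). Let $\hat P,\hat P'$ correspond to data sets that differ in one sample. If both norms are at least $3H$, then $V=V'=0$. Otherwise we may assume $\|\hat P\|<3H$.

Replacing a successor $j$ by $j'$ changes one component of $\hat{\mathcal E}(\hat P)$ by $(\hat P_{j'}-\hat P_j)/n$. The mismatch between the two empirical models is therefore $\eta\le3H/n\le1/8$. By Lemma 2, the second model is stabilizable and
$$\|\hat P'-\hat P\|\le\frac{2\eta}{1-2\eta}\,3H\le\frac{24H^2}{n}.$$
The function $\chi$ is $(1/H)$-Lipschitz and takes values in $[0,1]$. Hence
$$\|V-V'\|\le\big|\chi(\|\hat P\|)-\chi(\|\hat P'\|)\big|\,\|\hat P\|+\|\hat P-\hat P'\|\le4\|\hat P-\hat P'\|.\qquad\blacksquare$$

We can now prove the main guarantee.

**Theorem 2.** *Let $(G,p)$ be any plant. Let $\hat G$ be independent of the sampled successors, with $\|\hat G-G\|\le\rho$. Suppose*
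$$\eta_n:=6H\sqrt{\frac Ln}+\frac{800H^2L\lceil\log_2n\rceil}{n}+4H\rho\le\frac18 .$$
*With probability at least $1-\delta$, both of the following implications hold.*

1. *If $\|P^*\|\le H$, then $\|\hat P\|\le2H$.*
2. *If $\|\hat P\|\le2H$, then every $\tau$-accurate gain with $\tau\le1/8$ is $(16\eta_n^2+5\tau)$-optimal for the true plant.*

*Proof.* Condition on $\hat G$. The hypothesis implies $n\ge24H$.

Suppose $\|P^*\|\le H$. Apply Lemma 3 to each row with the fixed tuple $P^*$, $\gamma=0$ and $q=L$. Outside an event of probability at most $Nde^{-L}=\delta/2$,
$$\|\hat{\mathcal E}(P^*)-\mathcal E(P^*)\|\le eH\sqrt{L/n}.$$
With the roles of the plants exchanged, the mismatch is then at most $\eta_n$. Lemma 2 gives $\|\hat P\|\le4H/3$.

For the second implication, fix a row and condition on the samples of all other rows. Apply Lemma 3 to (5), with $v=2H$ and $\gamma=96H^2/n$. A union bound shows that, outside an event of probability at most $\delta/2$,
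$$\|\hat{\mathcal E}(V)-\mathcal E(V)\|\le6H\sqrt{L/n}+800H^2L\lceil\log_2n\rceil/n .$$
If $\|\hat P\|\le2H$, then $V=\hat P$, so the mismatch (3) is at most $\eta_n$. Lemma 2 completes the proof. $\blacksquare$

The second implication is a certificate that can be checked from data and the error bound $\rho$. It does not presuppose that the true plant is stabilizable.

**Theorem 3.** *For $0<\varepsilon\le1$, let*
$$U=\frac{NH^2L}{\varepsilon}\big(1+\sqrt\varepsilon\,\log(HL)\big).$$
*Then $T_1(\varepsilon,\delta)\le CU$. In particular, $T_1(\infty,\delta)\le CNH^2L\log(HL)$. If $\sigma\ge1/H$, then*
$$T_2(\varepsilon,\delta)\le CU+C\,\frac{NH^2\sigma^2\big(d+k+\log(N/\delta)\big)}{\varepsilon}.$$
*These budgets are attained by sampling all modes equally, estimating $G$ by least squares in (E2), and returning any $(\varepsilon/8)$-accurate gain.*

*Proof.* By Theorem 2 it suffices that $\eta_n\le\sqrt\varepsilon/8$. The first two terms of $\eta_n$ are each at most $\sqrt\varepsilon/24$ once
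$$n\ge CH^2L\Big(\frac1\varepsilon+\frac{\log(H^2L/\sqrt\varepsilon)}{\sqrt\varepsilon}\Big).$$
Since $\log(H^2L/\sqrt\varepsilon)\le2\log(HL)+1/\sqrt\varepsilon$, this proves the claim for (E1), where $\rho=0$.

In (E2), put $m=d+k$ and let $X\in\mathbb R^{n\times m}$ contain the regressors of mode $i$. Given $X$, the least squares error has the law of $\sigma Z(X^TX)^{-1/2}$, with $Z$ a standard Gaussian $d\times m$ matrix. The Gaussian singular value bounds [17] state that each of
$$\|Z\|\le\sqrt d+\sqrt m+t,\qquad \sigma_{\min}(X)\ge\sqrt n-\sqrt m-t$$
fails with probability at most $e^{-t^2/2}$. Take $t^2=2\log(4N/\delta)$ and $n\ge CH^2\sigma^2(m+t^2)/\varepsilon$. Because $H\sigma\ge1$, the lower bound on $\sigma_{\min}(X)$ is at least $\sqrt n/2$. Thus $4H\|\hat G-G\|\le\sqrt\varepsilon/24$ with probability at least $1-\delta/2$. The estimate is independent of the successors, so Theorem 2 applies conditionally, with $\delta/2$ in place of $\delta$. $\blacksquare$

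**Remark 1.** Suppose every row of $p$ is a known convex combination of $r$ unknown distributions, each sampled $n$ times. Replacing one sample still changes each $\hat{\mathcal E}_i(\hat P)$ by at most $\|\hat P\|/n$, and Lemma 3 is needed only for the $r$ distributions. Theorem 2 then holds with $L=\log(2rd/\delta)$. For independent, identically distributed modes and known matrices, the total sample size does not depend on $N$.

### B. Policy Optimization

An accurate gain can be computed without further data. Assume $\|\hat P\|\le2H$, and let $\mathcal R$ be the empirical Riccati map,
$$|x|^2_{\mathcal R(W)_i}=\min_u\big\{\ell_i(\xi)+|\hat G_i\xi|^2_{\hat{\mathcal E}_i(W)}\big\}.$$
It is monotone and concave, with $\mathcal R(0)\succeq\hat P/(2H)$ and $\mathcal R(\hat P)=\hat P$. By induction,
$$\lambda_t\hat P\preceq\mathcal R^t(0)\preceq\hat P,\qquad \lambda_t=1-\big(1-\tfrac1{2H}\big)^t .$$
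For $t\ge1$, the minimizing gain at $W=\mathcal R^t(0)$ therefore satisfies $\lambda_t\big(a_i(x,-K_ix)+|x|^2_{\hat P_i}\big)\le|x|^2_{\hat P_i}$. So it is $2H(\lambda_t^{-1}-1)$-accurate. After $O(H\log(2H))$ steps it is $(1/8)$-accurate, and it stabilizes the empirical model by Lemma 2 with $\eta=0$.

One may continue this iteration, or use the gain to initialize any of the three methods of [1] on
$$\hat J(K)=\frac1N\sum_i\operatorname{tr}\hat P_i^K .$$
With the step sizes in [1, Theorems 1–3], the gap $\hat J(K)-\hat J(\hat K)$ decreases geometrically. By (2), each iterate is $N(\hat J(K)-\hat J(\hat K))$-accurate. Hence all three methods attain the budgets of Theorem 3.

### C. Sampling from One Trajectory

The successors can also be read from a single run of the chain.

**Proposition 1.** *Suppose the chain is irreducible, with smallest stationary probability $\pi_{\min}$. Let $\theta_i=\min\{t\ge1:\omega_t=i\}$ and $t_{\rm hit}=\max_{i,j}\mathbb E_j\theta_i$. Form $\hat p$ from the first $n$ departures from each mode in a run of length at least*
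$$2n/\pi_{\min}+2t_{\rm hit}\log(2N/\delta).$$
*Under the hypotheses of Theorem 2, these departures are all observed and its conclusions hold with probability at least $1-2\delta$.*

The proof is in Appendix B. By the Markov property, $\hat G$ may come from an earlier part of the same run.

## V. Lower Bounds

We assemble a plant from $M$ closed classes of modes, called blocks. Each block carries a parameter from a finite set $\mathcal S$, with $|\mathcal S|\ge2$. The next lemma is a Fano-type argument in the style of [18].

**Lemma 5.** *Suppose no gain on a block is $\varepsilon$-optimal for two different parameters. Suppose also that the Kullback-Leibler divergence of one experiment, between any two parameters, is at most $\kappa$. A learner with budget $T$ that returns an $\varepsilon$-optimal gain with probability at least $1-\delta$ for every $s\in\mathcal S^M$ satisfies*
$$T\ge\frac{M}{4\kappa}\log\frac{M(|\mathcal S|-1)}{\delta}.$$

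*Proof.* The output gain determines an estimate $\hat s$ that is correct whenever the learner succeeds. Choose $s$ uniformly. Choose $s'$ uniformly among the $W=M(|\mathcal S|-1)$ vectors that differ from $s$ in one block. Compare the two laws of $(s,s',\text{data})$ obtained by generating the data under $s$ and under $s'$.

Under the first law, the changed block is uniform and independent of the data. Its expected number of experiments is at most $T/M$. By the chain rule, the divergence of the first law from the second is at most $\kappa T/M$.

The event $\{\hat s=s\}$ has probability at least $1-\delta$ under the first law. Under the second, given $s'$ and the data, $s$ is uniform among the $W$ neighbors of $s'$. The event then has probability at most $\delta/W$. Data processing gives
$$\kappa T/M\ge(1-\delta)\log(W/\delta)-\log2\ge\tfrac14\log(W/\delta).\qquad\blacksquare$$

**Theorem 4.** *Let $N\ge4$, $d\ge2$, $k\ge1$ and $H\ge800$. For $0<\varepsilon\le\infty$,*
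$$T_1(\varepsilon,\delta)\ge c\,\frac{NH^2\log(N/\delta)}{\min\{\varepsilon,1\}}.$$
*For $0<\varepsilon\le1/900$ and $\sigma>0$,*
$$T_2(\varepsilon,\delta)\ge c\,\frac{NH^2}{\varepsilon}\Big(\log\frac N\delta+\sigma^2\Big(d+k+\log\frac N\delta\Big)\Big).$$
*Both bounds hold already for plants with $Q_i=I$, $R_i=I$ and $\|A\|,\|B\|\le2$.*

*Proof.* Put $h=H/400\ge2$ and $M=\lfloor N/4\rfloor$. Unused modes are absorbing and have zero matrices. Unused state coordinates are mapped to zero, and unused inputs have no effect. We construct four families of blocks. In Families 1, 3 and 4 we assume $\varepsilon\le1/900$ and set $r=15\sqrt\varepsilon\le1/2$.

For $0\le\theta\le1/2$, the divergence between Bernoulli laws with means $(1\pm\theta)/2$ is $\theta\log\frac{1+\theta}{1-\theta}\le4\theta^2$.

**Family 1: accuracy with an unknown chain.** Let $s=\pm1$, $\theta=r/(h-1)$ and $q=(1+s\theta)/2$. The block has modes $0,1,2$. Each jumps to mode $1$ with probability $q$ and to mode $2$ otherwise. With $\alpha^2=2(1-1/h)$, the three updates are
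$$x^+=(x_1-u,\,u),\qquad x^+=(\alpha x_1,\,0),\qquad x^+=(0,\,\alpha x_2).$$
Then $\mathcal E_i(P^*)=\operatorname{diag}(v_1,v_2)$, where $v_1=1+q\alpha^2v_1$ and $v_2=1+(1-q)\alpha^2v_2$. Hence
$$v_1=\frac h{1-sr},\qquad v_2=\frac h{1+sr},\qquad \|P^*\|\le1+4h\le H .$$
At mode $0$ and state $e_1$, the optimal input is $u^*=v_1/\psi$, where $\psi=1+v_1+v_2$. The optimal cost there is at most $1+v_1\le\psi$. By (2), an $\varepsilon$-optimal gain has $|u-u^*|\le\sqrt\varepsilon$. The two optimal inputs differ by
$$\frac{2hr}{1-r^2+2h}\ge\frac{4r}5>2\sqrt\varepsilon .$$
Lemma 5 applies with $\kappa=16r^2/h^2$.

**Family 2: stability with an unknown chain.** Let $s=\pm1$, $\theta=1/(2(h-1))$ and $q=(1+s\theta)/2$. Use the block above with $\alpha^2=2$, and add a mode $3$. Modes $1$ and $2$ now jump to mode $3$ with probability $1/h$, and otherwise jump as before. Mode $3$ applies $x^+=(\beta(x_1+x_2),0)$ and jumps to mode $0$. Here
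$$w_1=2(1+\theta),\qquad w_2=\tfrac23(1-\theta),\qquad \beta^2=\frac4{w_1+w_2}\le\frac32 .$$

Take $s=1$. On the event that the chain is still in $\{1,2\}$, the second moments of the two coordinates are multiplied at each step by $1-\frac1{2h}$ and $1-\frac3{2h}$. Summing these geometric series, a state $z$ leaving mode $0$ reaches mode $3$ with second moment $w_1z_1^2+w_2z_2^2$. On arrival it has at most one nonzero coordinate.

Thus the input $u=fx_1$ multiplies the second moment between visits to mode $0$ by
$$m_+(f)=\beta^2\big(w_1(1-f)^2+w_2f^2\big).$$
For $s=-1$ the multiplier $m_-(f)$ has $w_1,w_2$ interchanged. Since
$$m_+(f)+m_-(f)=4\big((1-f)^2+f^2\big)\ge2,$$
one of the two multipliers is at least $1$, and the corresponding cost is infinite. No gain stabilizes both blocks.

Because $w_1\ge3w_2$, the best $f\in[0,1]$ gives the multiplier $4w_1w_2/(w_1+w_2)^2\le3/4$. With this gain, an excursion from a unit state at mode $0$ costs at most $2+2h+3$. The total cost from a unit state is therefore at most $18h$ at mode $0$, at most $1+3\cdot18h\le55h$ at mode $3$, and at most $1+2(2h+3\cdot55h)$ at modes $1$ and $2$. Hence $\|P^*\|\le H$. Lemma 5 applies with $\varepsilon=\infty$ and $\kappa=4/h^2$.

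**Family 3: an unknown state matrix.** The unit sphere of $\mathbb R^l$ contains a $\frac12$-separated set of at least $\max\{2,e^{cl}\}$ points. Let $\mathcal S$ be such a set in $e_1^\perp\subset\mathbb R^d$, and put $Z_s=e_1s^T+se_1^T$. Mode $0$ jumps to an absorbing mode $1$, with
$$A_0=I-e_1e_1^T,\quad B_0=e_1,\qquad A_1=\Big(I-\frac{I-rZ_s}h\Big)^{1/2},\quad B_1=0 .$$
Then $P_1^*=h(I-rZ_s)^{-1}\preceq2hI$ and $P_1^*e_1=h(e_1+rs)/(1-r^2)$. Consequently,
$$\Psi_0=1+\frac h{1-r^2},\qquad K_0^*=\frac{hr}{1-r^2+h}\,s^T,\qquad \|P_0^*\|\le1+2h\le2\Psi_0 .$$
By (2), an $\varepsilon$-optimal gain has $\|K_0-K_0^*\|\le\sqrt{2\varepsilon}$. Distinct optimal gains are at least $r/3>2\sqrt{2\varepsilon}$ apart.

For two parameters, $\Delta=A_1-A_1'$ solves $A_1\Delta+\Delta A_1'=(r/h)(Z_s-Z_{s'})$. Since $A_1,A_1'\succeq I/2$, we get $\|\Delta\|_F^2\le8r^2/h^2$. One experiment has divergence at most $\|\Delta\|_F^2/(2\sigma^2)$. Lemma 5 applies with $\kappa=4r^2/(h^2\sigma^2)$.

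**Family 4: an unknown input matrix.** Let $\mathcal S$ be such a separated set in $\mathbb R^k$. Use one absorbing mode and one state, with
$$x^+=\alpha x+\beta s^Tu,\qquad \alpha=\sqrt{1-1/h},\qquad \beta=r/h .$$
The optimal value $v$ does not depend on $s$, and the zero gain shows $v\le h$. The Riccati equation gives
$$v=1+\frac{\alpha^2v}{1+\beta^2v}\ge1-r^2+\alpha^2v,$$
so $v\ge3h/4$. Hence $K^*=\lambda s$ with $\lambda=\alpha\beta v/(1+\beta^2v)\in[2r/5,\,r]$.

The cost of a stabilizing $K$ is $(1+|K|^2)\sum_tx_t^2$. By (2), its excess cost is at least $|K-K^*|^2\sum_tx_t^2$. Thus $\varepsilon$-optimality implies
$$|K-K^*|^2\le\varepsilon(1+|K|^2)\le\varepsilon\big(\tfrac32+2|K-K^*|^2\big),$$
and so $|K-K^*|\le\sqrt{2\varepsilon}$. Distinct optimal gains are at least $r/5>2\sqrt{2\varepsilon}$ apart. Lemma 5 applies with $\kappa=2r^2/(h^2\sigma^2)$.

**Combining the families.** We have $M\ge N/8$ and $\log(M/\delta)\ge c\log(N/\delta)$. Family 1 proves the bound on $T_1$ for $\varepsilon\le1/900$, and Family 2 proves it for larger $\varepsilon$. In Family 1 the matrices do not depend on the parameter, so its bound also holds in (E2). Families 3 and 4 give the terms in $\sigma^2$. The largest of these three bounds is at least a third of their sum. $\blacksquare$

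**Remark 2.** Suppose $\varepsilon\le\min\{1/900,\ \log^{-2}(HL)\}$. Theorems 3 and 4 then agree up to absolute constants for $T_1$ if $d\le N/\delta$, and for $T_2$ if $\sigma\ge1$. The same families show that Theorem 1 is sharp. Family 2 has $\nu=O(1/H)$ and no common stabilizing gain. Family 1 has $\nu=O(\sqrt\varepsilon/H)$ and no common $\varepsilon$-optimal gain.

## VI. Conclusion and Future Work

With observed modes and one-step experiments, an unknown Markov chain costs $\tilde\Theta(H^2/\varepsilon)$ samples per mode. Unknown matrices, under Gaussian probing with $\sigma\ge1/H$ and small $\varepsilon$, add $\tilde\Theta(H^2\sigma^2(d+k)/\varepsilon)$. The two costs add, so the coupling between the matrices and the jumps causes no further worst-case statistical loss. Certainty equivalence and the policy optimization methods of [1], run on the empirical model, attain these rates.

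Two logarithmic gaps remain: the term $\log d$ in $L$, and the factor $\log(HL)$ at constant accuracy. Our lower bounds concern learners that choose modes but not regressors. We have not analyzed methods that observe only rollout costs, nor the optimal rate for identifying the matrices from a single closed-loop trajectory.

## Appendix

### A. Proof of Lemma 3

For a random symmetric $d\times d$ matrix, write $\|X\|_{(q)}=(d^{-1}\mathbb E\operatorname{tr}|X|^q)^{1/q}$. The inequality of Ricard and Xu [15], also proved in [16], implies that matrix martingale differences satisfy
$$\Big\|\sum_sX_s\Big\|_{(q)}^2\le(q-1)\sum_s\|X_s\|_{(q)}^2,\qquad q\ge2 .\tag{6}$$
We follow the dyadic decomposition of [14], using (6) in place of its scalar inequalities.

Put $f_j(S)=V_j(S)-\sum_l\mu_lV_l(S)$ and $Y=n^{-1}\sum_sf_{j_s}(S)$. Let $S^{(s)}$ be $S$ with its $s$-th entry replaced by an independent copy. Let $g_s$ be the average of $f_{j_s}(S^{(s)})$ over that copy. Then:

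- $\|g_s\|\le v$ and $\|nY-\sum_sg_s\|\le2\gamma n$;
- $g_s$ has mean zero over $j_s$ when the other samples are fixed;
- changing one sample other than $j_s$ changes $g_s$ by at most $2\gamma$.

For an index set $\mathcal I\ni s$, define
$$g_s^{\mathcal I}=\mathbb E\big[g_s\mid j_s,\ (j_r)_{r\notin\mathcal I}\big].$$
Halve $[n]=\{1,\dots,n\}$ recursively, obtaining a binary tree of depth at most $\lceil\log_2n\rceil$. Since $g_s^{\{s\}}=g_s$, telescoping from each leaf to the root gives
$$\sum_sg_s=\sum_sg_s^{[n]}+\sum_{(\mathcal I,\mathcal I')}\ \sum_{s\in\mathcal I}\big(g_s^{\mathcal I}-g_s^{\mathcal I\cup\mathcal I'}\big),$$
where $(\mathcal I,\mathcal I')$ ranges over ordered pairs of siblings. The terms $g_s^{[n]}$ are independent and centered, so by (6) their sum has norm at most $v\sqrt{qn}$.

Fix a pair of siblings, and put $X_s=g_s^{\mathcal I}-g_s^{\mathcal I\cup\mathcal I'}$ for $s\in\mathcal I$. Revealing the samples in $\mathcal I'$ one at a time expresses $X_s$ as a sum of $|\mathcal I'|$ martingale differences, each of spectral norm at most $2\gamma$. Thus $\|X_s\|_{(q)}\le2\gamma\sqrt{q|\mathcal I'|}$.

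Given the samples outside $\mathcal I$, each $X_s$ depends only on $j_s$ and is centered. A second application of (6) gives
$$\Big\|\sum_{s\in\mathcal I}X_s\Big\|_{(q)}\le2\gamma q\sqrt{|\mathcal I||\mathcal I'|}\le\gamma q\,|\mathcal I\cup\mathcal I'| .$$
Each level of the tree therefore contributes at most $2\gamma qn$, and
$$\|Y\|_{(q)}\le v\sqrt{q/n}+2\gamma q\lceil\log_2n\rceil+2\gamma\le v\sqrt{q/n}+3\gamma q\lceil\log_2n\rceil .$$
Finally, $\mathbb E\|Y\|^q\le d\,\|Y\|_{(q)}^q$, and Markov's inequality proves the lemma. $\blacksquare$

### B. Proof of Proposition 1

Following [19], draw for each mode an infinite list of independent successors. Generate the chain by using the next unused entry at each departure. Theorem 2 applies to the first $n$ entries of these lists. It remains to bound the time needed to observe them.

For an integer $m\ge1$, the power $\theta_i^m$ is at most $m!$ times the number of tuples $0\le t_1\le\dots\le t_m<\theta_i$. Repeated use of the Markov property gives Kac's moment bound
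$$\mathbb E_j\theta_i^m\le m!\,t_{\rm hit}^{m-1}\,\mathbb E_j\theta_i .$$
With $\lambda=1/(2t_{\rm hit})$, it follows that $\mathbb E_je^{\lambda\theta_i}\le1+2\lambda\,\mathbb E_j\theta_i$. This is at most $2$ for every $j$. For $j=i$ it is at most $e^{2\lambda/\pi_{\min}}$, since $\mathbb E_i\theta_i\le1/\pi_{\min}$.

Let $\Theta_i$ be the time needed to reach mode $i$ and then return to it $n$ times. The strong Markov property gives $\mathbb Ee^{\lambda\Theta_i}\le2e^{2\lambda n/\pi_{\min}}$. By Markov's inequality, $\Theta_i$ exceeds the stated length with probability at most $\delta/N$. A union bound over the modes and the failure event of Theorem 2 completes the proof. $\blacksquare$
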